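\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\esec}{\epsilon_{\mathrm{sec}}}
\newcommand{\snr}{\mathrm{snr}}

\begin{document}

\title{A Short Proof that Sparse Regression Codes with VAMP Decoding Achieve Capacity under a Spectrum Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse regression codes with right orthogonally invariant design matrices can be decoded by Vector Approximate Message Passing (VAMP). Xu et al.\ bounded the error probability of this scheme on the Gaussian channel at a fixed rate below capacity. Their setting has exponentially decaying power, polynomial section size, and bounded iid singular values that satisfy a spectrum condition. We give a short, self-contained proof of their theorem, with the state evolution started from the true error of the initial estimate. The proof also gives a stronger bound. For large block length $n$, and for every $\epsilon$ above a fixed negative power of the section size, the section error rate exceeds $\epsilon$ with probability at most $e^{1-\kappa_0n\epsilon}$, where $\kappa_0>0$ is a constant.
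\end{abstract}

\section{Introduction}
A sparse regression code (SPARC) of block length $n$ splits the columns of a design matrix into $L$ sections of size $M$, and transmits a weighted sum of one column from each section. Joseph and Barron introduced these codes for the additive white Gaussian noise channel. They proved that, with a Gaussian design, least squares decoding is reliable at every rate $R$ below the capacity $C$ \cite{JB12}. Feasible decoders followed in \cite{JB14,BC12}.

Approximate Message Passing (AMP) decoders for Gaussian designs were developed in \cite{BK17,RGV17}. Rush, Greig and Venkataramanan proved that AMP achieves capacity \cite{RGV17}, and \cite{RV19} gave an error bound that is exponentially small in $L/(\log M)^{2T-1}$ for $T$ iterations. For right orthogonally invariant designs, the corresponding algorithm is Vector AMP (VAMP) \cite{RSF19,MP17,Tak20}. Hou et al.\ \cite{Hou22} predicted which spectra allow it to reach capacity. Xu et al.\ \cite[Theorem 1]{Xu23} then gave, under a condition on the spectrum, an error bound that is exponentially small in $L/(\log M)^{2T+2}$.

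The proof in \cite{Xu23} conditions on past iterates, as in \cite{Bol14,BM11}. It carries more than twenty concentration inequalities through one induction, and imports several of the steps from \cite{RV19,CR23}. More economical analyses of non-separable denoisers have appeared since. Reeves \cite{Ree25} treats Gaussian matrices by a coupling. \c{C}akmak et al.\ \cite{Cak26} obtain moment bounds for Haar matrices, which are applied to SPARCs in \cite{Yan26}. Both compare the iterates with a Gaussian process whose covariance is given by a two-time State Evolution (SE). For SPARCs, such a comparison must also cope with a vanishing sampling ratio, a Lipschitz constant of order $\log M$, and a covariance that degenerates once decoding has succeeded.

This paper proves the theorem of Xu et al.\ without that comparison. We show only that the noise entering the denoiser is \emph{some} linear combination of $T$ Gaussian vectors, with nearly the right length, plus a small remainder. This suffices because a large section is decoded in an all-or-nothing way, simultaneously for all such combinations. We need no covariance recursion, no Lipschitz estimate for the denoiser, and no result from the AMP literature. The external tools are three textbook tail bounds. Under the assumptions of \cite{Xu23}, Theorem~\ref{thm} also improves the exponent to order $n$. Three points in the statement of \cite{Xu23} need interpretation: the start of the SE, the variable in the spectrum condition, and the range of $\epsilon$. We specify each where it occurs.

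Several ingredients are borrowed. Sampling a Haar matrix while the algorithm runs is Lu's Householder Dice \cite{Lu21}, which is also the starting point of \cite{Cak26}. Li and Wei \cite{LW22} write AMP iterates as Gaussian combinations with random coefficients plus a residual. The all-or-nothing threshold for exactly Gaussian noise is \cite[Lemma 1]{RGV17}, and its link with Derrida's random energy model \cite{Der81} appears in \cite{BK17}. What we add is a uniform and robust form of this threshold that also yields the Onsager term (Lemma~\ref{lem:denoiser}), and the induction that it permits (Lemma~\ref{lem:main}).

\section{SPARCs and the VAMP Decoder}\label{sec:model}
The channel output is
\begin{equation}
\bm y=\bm A\bm x_0+\bm w,\qquad \bm w\sim\mathcal N(\bm 0,\sigma^2\bm I_n).
\end{equation}
The message $\bm x_0\in\RR^N$, $N=ML$, has sections $\sec(1),\dots,\sec(L)$ of size $M$. Section $\ell$ has one non-zero entry $\sqrt{nP_\ell}$, at a position $j_\ell$. The positions are independent and uniform. Let $\snr=P/\sigma^2$, $C=\frac12\log(1+\snr)$, $R=(L\log M)/n$ and $\alpha=n/N$. We fix $0<R<C$ and $a>0$, put $\Delta=1-R/C$, and let $L\to\infty$ with $M=L^a$.

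We use the exponentially decaying power allocation, which can be written as
\begin{equation}\label{eq:power}
P_\ell=(e^{2C/L}-1)\sigma_\ell^2,\qquad \sigma_\ell^2:=(P+\sigma^2)e^{-2C\ell/L}.
\end{equation}
Note that $\sigma_\ell^2=\sigma^2+\sum_{k>\ell}P_k$.

The design is $\bm A=\bm U\bm S\bm B$ with $\bm B=\alpha^{-1/2}\bm\Pi\bm V^\top$. Here $\bm U$ is orthogonal, $\bm V$ is an $N\times N$ Haar orthogonal matrix, and $\bm\Pi$ keeps the first $n$ coordinates. The $n\times n$ matrix $\bm S$ is diagonal, and its entries are iid copies of a variable $S$ with $\E S^2=1$. The law of $S$ may depend on $L$, but it is supported in a fixed interval $[S_{\min},S_{\max}]\subset(0,\infty)$. The objects $\bm x_0$, $\bm w$, $(\bm U,\bm S)$ and $\bm V$ are independent.

The decoder of \cite{Xu23} starts from $\bm r_{10}=\bm 0$ and iterates
\begin{align*}
\hat{\bm x}_{1t}&=g_1(\bm r_{1t},\bar\gamma_{1t}),&
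\bm r_{2t}&=\frac{\hat{\bm x}_{1t}-\bar\alpha_{1t}\bm r_{1t}}{1-\bar\alpha_{1t}},\\
\hat{\bm x}_{2t}&=g_2(\bm r_{2t},\bar\gamma_{2t}),&
\bm r_{1,t+1}&=\frac{\hat{\bm x}_{2t}-\bar\alpha_{2t}\bm r_{2t}}{1-\bar\alpha_{2t}},
\end{align*}
where, for $j\in\sec(\ell)$,
\begin{align*}
[g_1(\bm r,\gamma)]_j&=\sqrt{nP_\ell}\,\pi_j,\quad
\pi_j=\frac{e^{\gamma r_j\sqrt{nP_\ell}}}{\sum_{i\in\sec(\ell)}e^{\gamma r_i\sqrt{nP_\ell}}},\\
g_2(\bm r,\gamma)&=\bm r+\bm A^\top(\bm A\bm A^\top+\sigma^2\gamma\bm I)^{-1}(\bm y-\bm A\bm r).
\end{align*}
It outputs the position of the largest entry in each section of $\hat{\bm x}_{1T}$. The section error rate $\esec$ is the fraction of these positions that are wrong.

The scalars come from the SE, which is $\bar\alpha_{it}=\bar\gamma_{it}\varepsilon_{it}$ and
\[
\bar\gamma_{2t}=\varepsilon_{1t}^{-1}-\bar\gamma_{1t},\qquad
\bar\gamma_{1,t+1}=\varepsilon_{2t}^{-1}-\bar\gamma_{2t}.
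\]
Here $\varepsilon_{2t}=\frac1N\E\operatorname{Tr}(\sigma^{-2}\bm A^\top\bm A+\bar\gamma_{2t}\bm I)^{-1}$. For $t\ge1$, $\varepsilon_{1t}$ is the mean square error (MSE) per coordinate of $g_1(\cdot,\bar\gamma_{1t})$ on the input $\bm x_0+\mathcal N(\bm 0,\bar\gamma_{1t}^{-1}\bm I)$.

At $t=0$ we take $\varepsilon_{10}=\alpha P(1-1/M)$, the true MSE of $\hat{\bm x}_{10}$. This is the start from zero decoded power that is specified in the proof of \cite[Theorem 2]{Xu23}. The constant $\bar\gamma_{10}\ge0$ is then arbitrary, and may be $1/P$ as in \cite{Xu23}. Using the formula for $t\ge1$ at $\bar\gamma_{10}=1/P$ would credit the input $\bm r_{10}=\bm 0$ with information that it does not carry. We do not consider that mismatched SE.

We now rescale. Put $\gamma_t=\bar\gamma_{1t}$, $\mu_t=\varepsilon_{1t}/\alpha$, $v_t=1/(\alpha\bar\gamma_{2t})$, and
\[
\psi(v)=\E\frac{S^2}{\sigma^2+vS^2},\qquad
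\bm\Lambda_t=\frac{\bm S^2(\sigma^2\bm I+v_t\bm S^2)^{-1}}{\psi(v_t)}.
\]
Since $\bm B\bm B^\top=\bm I/\alpha$, we have $1-\bar\alpha_{2t}=\alpha v_t\psi(v_t)$, and so
\begin{equation}\label{eq:SE}
v_t=\frac{\mu_t}{1-\alpha\gamma_t\mu_t},\qquad
\gamma_{t+1}=\frac{\psi(v_t)}{1-\alpha v_t\psi(v_t)}.
\end{equation}
We have $\mu_t\le P$, $\psi\le\sigma^{-2}$, $v\psi(v)\le1$ and $\alpha\to0$. Hence $\gamma_{t+1}\le2\sigma^{-2}$ and $0<v_t\le2P$ for large $L$. The diagonal entries of $\bm\Lambda_t$ are therefore iid copies of a variable $\Lambda_t$ that has mean one and lies between two positive constants.

Let $\bm x=\bm x_0/\sqrt n$ and $\bm\omega=\bm S^{-1}\bm U^\top\bm w/\sqrt n$, and define
\[
\bm p_t=\frac{\bm r_{1t}-\bm x_0}{\sqrt n},\quad
\bm e_t=\frac{\bm x_0-\hat{\bm x}_{1t}}{\sqrt n},\quad
\bm d_t=\frac{\bm x_0-\bm r_{2t}}{\sqrt n}.
\]
Substitution turns the decoder into the exact recursion
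\begin{gather}
\bm d_t=\frac{\bm e_t+\alpha\gamma_t\mu_t\bm p_t}{1-\alpha\gamma_t\mu_t},\label{eq:d}\\
\bm z_t=\bm\Lambda_t(\bm\omega+\bm B\bm d_t),\qquad
\bm p_{t+1}=\bm B^\top\bm z_t-\bm d_t.\label{eq:p}
\end{gather}
The bounds $\|\bm e_t\|^2\le2P$ and $\|\bm e_t\|_\infty\le\sqrt{P_1}$ always hold.

\section{Finite Sample Analysis}
Lemma~\ref{lem:SE} describes the limiting SE, and Lemma~\ref{lem:event} collects the tail estimates. Lemma~\ref{lem:denoiser} analyzes one use of $g_1$. Lemma~\ref{lem:main} combines them by induction.

\subsection{Decrease of the Limiting SE}
Let $\lambda=(\Delta+\Delta^2)/2$ and $\Psi(z)=\lim\E[S^2/(1-zS^2)]$. Throughout, we assume the condition of \cite[Lemma 1]{Xu23}: for some $c\in(0,1]$,
\begin{equation}\label{eq:cond}
\Psi(z)\ge\frac1{1-z+(1-c)\lambda},\qquad -\snr\le z\le0.
\end{equation}
The definition of $\Psi$ is printed in \cite{Xu23} with $S$ in place of $S^2$. The expansion \cite[(9)]{Xu23}, like \eqref{eq:SE}, requires the squared singular value.

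Let $m(\tau)=\min\{P,((1-\Delta)\tau^2-\sigma^2)_+\}$. Starting from $m_0=P$, define
\[
\tau_{t+1}^2=\frac{\sigma^2}{\Psi(-m_t/\sigma^2)},\qquad m_{t+1}=m(\tau_{t+1}).
\]
Put $\tau_*^2=(1+\lambda)\sigma^2$, and call a time $t\ge1$ \emph{late} if $\tau_t\le\tau_*$. Since $(1-\Delta)(1+\lambda)=1-\Delta/2-\Delta^3/2$,
\begin{equation}\label{eq:margin}
(1-\Delta)\tau_*^2\le(1-\Delta/2)\sigma^2.
\end{equation}

\begin{lemma}\label{lem:SE}
If $t\ge1$ is not late, then $m_0>\dots>m_{t-1}>0$ and
$t<T^*:=\big\lceil\frac{2\,\snr}{c(\Delta+\Delta^2)}\big\rceil$.
\end{lemma}
\begin{proof}
This is the limiting form of the calculation in \cite{RV19,Xu23}. With $\chi=c\lambda\sigma^2$, condition \eqref{eq:cond} gives $\tau_{k+1}^2\le\tau_*^2+m_k-\chi$. By \eqref{eq:margin}, $m_{k+1}\le(m_k-\chi)_+$. If $t$ is not late, then $m_{t-1}>\chi$, so each earlier step decreased $m_k$ by at least $\chi$. Thus $t<P/\chi\le T^*$.
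\end{proof}

\subsection{Gaussian Representation of the Design}
Fix $T\ge T^*$. Let $\tilde{\bm\zeta}_t$ and $\bm\xi_t$, $0\le t<T$, be iid $\mathcal N(\bm 0,\bm I_N/n)$ vectors, independent of $(\bm x_0,\bm w,\bm U,\bm S)$. Following \cite{Lu21}, we sample $\bm V$ while \eqref{eq:d}--\eqref{eq:p} runs. Let $H$ be the subspace on which $\bm V^\top$ has been defined so far, initially $\{\bm 0\}$. Each iteration $t<T$ takes two steps.
\begin{enumerate}
\item Choose a unit vector $\bm q_t\perp H$ with $\bm d_t\in H+\RR\bm q_t$. Let $\bm V^\top\bm q_t$ be the normalized projection of $\tilde{\bm\zeta}_t$ on $(\bm V^\top H)^\perp$, and add $\bm q_t$ to $H$. This determines $\bm z_t$.
\item Choose a unit vector $\bm b_t\perp\bm V^\top H$ with $\bm\Pi^\top\bm z_t\in\bm V^\top H+\RR\bm b_t$. Let $\bm f_t=\bm V\bm b_t$ be the normalized projection of $\bm\xi_t$ on $H^\perp$, and add $\bm f_t$ to $H$. This determines $\bm p_{t+1}$, which lies in $H$.
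\end{enumerate}
Choices are made by any fixed measurable rule. At the end, extend $\bm V^\top$ by a uniform isometry $H^\perp\to(\bm V^\top H)^\perp$.

A uniform isometry sends a given unit vector to a uniform unit vector, and is conditionally a uniform isometry between their orthogonal complements. The same holds for its inverse. Applying this $2T$ times shows that $\bm V$ is Haar distributed, given $(\bm x_0,\bm w,\bm U,\bm S)$.

Let $\bm Q,\bm F,\bm\Xi,\bm Z$ be the matrices whose $T$ columns are $\bm q_t$, $\bm f_t$, $\bm\xi_t$ and $\bm\zeta_t:=\bm\Pi\tilde{\bm\zeta}_t$, respectively. The columns of $[\bm Q|\bm F]$ are orthonormal, and their span contains $\bm d_t$ and $\bm p_{t+1}$ for all $t<T$. In particular,
\begin{equation}\label{eq:rho}
\bm B\bm d_t=\bm B\bm Q\bm Q^\top\bm d_t+\bm\rho_t,\qquad
\bm\rho_t:=\bm B\bm F\bm F^\top\bm d_t.
\end{equation}

Let $\bm\nu_j\sim\mathcal N(\bm 0,\bm I_T/\log M)$ be the $j$th row of $\sqrt{L/R}\,\bm\Xi$. The free energy of section $\ell$ is
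\[
\Phi_\ell(\bm u)=\log_M\sum_{j\in\sec(\ell)}M^{\bm u^\top\bm\nu_j},\qquad \bm u\in\RR^T.
\]
Its \emph{defect} $D_\ell$ is the least number such that
\begin{equation}\label{eq:defect}
\begin{gathered}
\|\bm\nu_{j_\ell}\|\le D_\ell,\qquad \max_{j\in\sec(\ell)}\|\bm\nu_j\|\le\sqrt2+D_\ell,\\
\sup_{\|\bm u\|\le\sqrt2}\big|\Phi_\ell(\bm u)-1-\tfrac12\|\bm u\|^2\big|\le\sqrt2D_\ell.
\end{gathered}
\end{equation}
The defects are iid, because they depend only on $\bm\Xi$ and $\bm x_0$.

We use a small accuracy parameter $\eta$ that satisfies
\begin{equation}\label{eq:eta}
\eta^2\ge\max\{M^{-\Delta^2/75},\,1/n\}.
\end{equation}
Constants in $O(\cdot)$ do not depend on $L$, $\eta$ or the realization. A quantity is $o(1)$ if it is bounded by a deterministic function of $\eta$ alone that vanishes as $\eta\to0$. For vectors and matrices these symbols refer to the Euclidean and operator norms. By \eqref{eq:eta}, every deterministic sequence that vanishes as $L\to\infty$ is $o(1)$. Also $\sqrt\alpha=O(\eta)$, since $\alpha=(\log M)/(RM)$.

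\begin{lemma}\label{lem:event}
There is an event $\mathcal G_\eta$ of probability at least $1-e^{-n\eta^2}$ on which the following hold for $0\le t<T$.

\textbf{(a)} $\alpha^{-1/2}\bm F=\bm\Xi+O(\eta)$ and $\bm B\bm Q=\bm Z+O(\eta)$.

\textbf{(b)} For $i=1,2$, the matrix $[\bm\omega|\bm Z]^\top\bm\Lambda_t^i[\bm\omega|\bm Z]$ is within $O(\eta)$ of its mean $\operatorname{diag}\big(\sigma^2\E[\Lambda_t^i/S^2],\,\E[\Lambda_t^i]\bm I_T\big)$.

\textbf{(c)} $\bm\zeta_k^\top\bm\Lambda_t\bm\rho_t=O(\eta\|\bm\rho_t\|)$ for $t\le k<T$.

\textbf{(d)} $\frac1L\sum_\ell D_\ell^2=o(1)$, and only $O(\eta^2L)$ sections have $D_\ell>\Delta/6$.
\end{lemma}
Each part is a direct tail estimate, proved in Appendix~\ref{app:event}. Part (b) implies that $\bm\omega$ and $\bm Z$ are $O(1)$.

\subsection{The Denoiser Is All-or-Nothing}
For a constant $\tau>0$, let $\beta_\ell=\tau^{-1}\sqrt{LP_\ell/R}$. These numbers are bounded and proportional to $e^{-C\ell/L}$. By \eqref{eq:power},
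\begin{equation}\label{eq:beta}
0\le\beta_\ell^2-\frac{2\sigma_\ell^2}{(1-\Delta)\tau^2}=O(1/L).
\end{equation}
Let $\bm x^\tau$ be $\bm x$ with all sections that have $\beta_\ell\ge\sqrt2$ set to zero. It is a tail of $\bm x$, and \eqref{eq:beta} gives $\|\bm x^\tau\|^2=m(\tau)+o(1)$.

The next lemma is deterministic on $\mathcal G_\eta$. Thus $\bm\theta$, $\bm h$ and $\bm h'$ may depend on $\bm\Xi$ in any way.

\begin{lemma}\label{lem:denoiser}
On $\mathcal G_\eta$, suppose that $\gamma=\tau^{-2}+o(1)$ and
\begin{equation}\label{eq:form}
\begin{gathered}
\bm p=\bm\Xi\bm\theta+\bm h+\bm h',\qquad\|\bm\theta\|=\tau+o(1),\\
\sqrt L\,\|\bm h\|_\infty=o(1),\qquad\|\bm h'\|=O(\eta).
\end{gathered}
\end{equation}
Let $\bm e=\bm x-n^{-1/2}g_1(\sqrt n(\bm x+\bm p),\gamma)$.

\textbf{(a)} We have $\bm e=\bm x^\tau+o(1)$ and $\bm\Xi^\top\bm e=-\gamma\,m(\tau)\bm\theta+o(1)$.

\textbf{(b)} If $\tau\le\tau_*$, then $\bm e=O(\eta)$ and $\bm\Xi^\top\bm e=O(\eta)$.
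\end{lemma}
\begin{proof}
Put $\bm u_\ell=\beta_\ell\bm\theta/\|\bm\theta\|$. In section $\ell$ we have $\pi_j\propto M^{E_j}$, where $E_j=\gamma\frac LR\sqrt{P_\ell}\,(x_j+p_j)$. By \eqref{eq:form},
\[
\big|E_j-\beta_\ell^2\mathbf 1\{j=j_\ell\}-\bm u_\ell^\top\bm\nu_j\big|\le\delta_\ell,
\]
where $\delta_\ell=o(1)(1+D_\ell)+O(\sqrt L\,\|\bm h'_{\sec(\ell)}\|)$.

Section $\ell$ contributes at most $2P_\ell(1-\pi_{j_\ell})^2$ to $\|\bm e\|^2$. Its contribution to $\bm\Xi^\top\bm e$ is
\begin{equation}\label{eq:contrib}
\sqrt{RP_\ell/L}\,\Big(\bm\nu_{j_\ell}-\sum_{j\in\sec(\ell)}\pi_j\bm\nu_j\Big),
\end{equation}
which is $O((1-\pi_{j_\ell})(1+D_\ell)/L)$. By Cauchy--Schwarz and Lemma~\ref{lem:event}(d), any set $\mathcal L$ of sections therefore contributes
\begin{equation}\label{eq:set}
O\Big(\Big[\frac1L\sum_{\ell\in\mathcal L}(1-\pi_{j_\ell})^2\Big]^{1/2}\Big)
\end{equation}
to each of $\bm e$ and $\bm\Xi^\top\bm e$.

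If $\beta_\ell\ge\sqrt2$, then \eqref{eq:defect} gives
\begin{align*}
\Phi_\ell(\bm u_\ell)&\le\Phi_\ell(\sqrt2\,\bm u_\ell/\beta_\ell)+(\beta_\ell-\sqrt2)(\sqrt2+D_\ell)\\
&\le\beta_\ell(\sqrt2+D_\ell).
\end{align*}
Since $E_{j_\ell}\ge\beta_\ell^2-\beta_\ell D_\ell-\delta_\ell$, such a section has
\begin{equation}\label{eq:strong}
1-\pi_{j_\ell}\le M^{-\beta_\ell(\beta_\ell-\sqrt2-2D_\ell)+2\delta_\ell}.
\end{equation}

\emph{Part (b).} By \eqref{eq:margin} and \eqref{eq:beta}, every section has
\[
\beta_\ell\ge\sqrt2\,(1-\Delta/2)^{-1/2}\ge\sqrt2\,(1+\Delta/4).
\]
By Lemma~\ref{lem:event}(d) and $\|\bm h'\|=O(\eta)$, all but $O(\eta^2L)$ sections have $D_\ell\le\Delta/6$ and $\delta_\ell\le\Delta/200$. As $\frac{\sqrt2}4-\frac13>\frac1{50}$, \eqref{eq:strong} gives $1-\pi_{j_\ell}\le M^{-\Delta/100}\le\eta$ for these sections. Now apply \eqref{eq:set} to the set of all sections.

\emph{Part (a).} We have $\frac1L\sum_\ell(D_\ell^2+\delta_\ell^2)=o(1)$. By Markov's inequality, there is a $\delta=o(1)$ with $\delta\ge1/\log M$ such that $D_\ell,\delta_\ell\le\delta$ for all but $o(L)$ sections. Discard the exceptions, together with the $O(\delta^{1/3}L+1)$ sections that have $|\beta_\ell-\sqrt2|\le\delta^{1/3}$. The discarded sections contribute $o(1)$ by \eqref{eq:set}. So do the remaining sections with $\beta_\ell>\sqrt2$, by \eqref{eq:strong}.

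Consider a remaining section with $\beta_\ell<\sqrt2-\delta^{1/3}$. By \eqref{eq:defect},
\[
\sum_jM^{E_j}\ge M^{1+\beta_\ell^2/2-O(\delta)},\quad
\max_jE_j\le\sqrt2\beta_\ell+O(\delta).
\]
Hence
\[
\sum_j\pi_j^2\le\max_j\pi_j\le M^{-(\sqrt2-\beta_\ell)^2/2+O(\delta)}=o(1),
\]
which proves $\bm e=\bm x^\tau+o(1)$.

Next take $\bm s\in\RR^T$ with $\|\bm s\|=\sqrt\delta$. For small $\delta$, we have $\|\bm u_\ell+\bm s\|\le\sqrt2$ and $\beta_\ell^2\le1+\frac12\|\bm u_\ell+\bm s\|^2$. Therefore
\begin{align*}
\sum_jM^{E_j+\bm s^\top\bm\nu_j}
&\le M^{\Phi_\ell(\bm u_\ell+\bm s)+\delta}+M^{\beta_\ell^2+O(\delta)}\\
&\le M^{1+\|\bm u_\ell+\bm s\|^2/2+O(\delta)}.
\end{align*}
Divide by $\sum_jM^{E_j}$ and use Jensen's inequality to get
\[
\bm s^\top\sum_j\pi_j\bm\nu_j\le\log_M\sum_j\pi_jM^{\bm s^\top\bm\nu_j}\le\bm s^\top\bm u_\ell+O(\delta).
\]
The direction of $\bm s$ is arbitrary, so $\sum_j\pi_j\bm\nu_j=\bm u_\ell+O(\sqrt\delta)$. Thus \eqref{eq:contrib} equals $-\gamma P_\ell\bm\theta+o(1/L)$. The powers of these sections sum to $m(\tau)+o(1)$, which completes the proof.
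\end{proof}

\subsection{Tracking the SE}
\begin{lemma}\label{lem:main}
The following hold for $1\le t\le T$.

\textbf{(a)} $\gamma_t=\tau_t^{-2}+o(1)$ and $\mu_t=m_t+o(1)$. If $t$ is late, then $\mu_t=O(\eta)$.

\textbf{(b)} On $\mathcal G_\eta$, we have $\sqrt\alpha\,\bm p_t=O(1)$, and $\bm p_t$ has the form \eqref{eq:form} with $\tau=\tau_t$ and $\bm\theta=\bm\theta_t:=\sqrt\alpha\,\bm F^\top\bm p_t$.
\end{lemma}
\begin{proof}
\emph{Part (a).} Suppose that $\mu_{t-1}=m_{t-1}+o(1)$, as is true for $t=1$. Since $\psi'$ is uniformly bounded, \eqref{eq:SE} gives $\gamma_t=\tau_t^{-2}+o(1)$. By definition $\mu_t=\E\|\bm e\|^2$, where $\bm e$ is the error in Lemma~\ref{lem:denoiser} for $\gamma=\gamma_t$ and $\bm p=\gamma_t^{-1/2}\bm\xi_0$. Apply that lemma with $\sqrt\eta$ in place of $\eta$. The event $\mathcal G_{\sqrt\eta}$ fails with probability at most $e^{-n\eta}\le1/(n\eta)\le\eta$, and $\|\bm e\|^2\le2P$ always. Both claims on $\mu_t$ follow.

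\emph{Part (b).} Let $0\le t<T$, and assume the claim at times $1,\dots,t$. We prove it at time $t+1$.

\emph{Step 1: the Onsager term cancels.} Let $1\le k\le t$. By \eqref{eq:d} and Lemma~\ref{lem:event}(a), $\bm d_k=\bm e_k+O(\eta)$ and
\[
\alpha^{-1/2}\bm F^\top\bm d_k=\bm\Xi^\top\bm e_k+\gamma_k\mu_k\bm\theta_k+O(\eta).
\]
Lemma~\ref{lem:denoiser} and part (a) then give $\bm e_k=\bm x^{\tau_k}+o(1)$ and
\begin{equation}\label{eq:onsager}
\|\bm\rho_k\|\le\frac{\|\bm F^\top\bm d_k\|}{\sqrt\alpha}=
\begin{cases}o(1)&\text{always},\\O(\eta)&\text{if $k$ is late}.\end{cases}
\end{equation}
For $k=0$ we have directly $\bm d_0=\bm e_0+O(\eta)$, $\bm e_0=\bm x+o(1)$ and $\bm F^\top\bm d_0=\bm 0$.

\emph{Step 2: the linear update.} Let $\bm c=\bm Q^\top\bm d_t$. Step 1 gives $\|\bm c\|^2=m_t+o(1)=v_t+o(1)$. By \eqref{eq:p}, \eqref{eq:rho} and Lemma~\ref{lem:event}(a),
\[
\bm z_t=\bm\Lambda_t(\bm\omega+\bm Z\bm c+\bm\rho_t)+O(\eta).
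\]
Lemma~\ref{lem:event}(a),(b) and $\E\Lambda_t=1$ now yield
\begin{align*}
\|\bm z_t\|^2&=\E[\Lambda_t^2(\sigma^2/S^2+v_t)]+o(1)\\
&=1/\psi(v_t)+o(1)=\tau_{t+1}^2+o(1),\\
\bm Q^\top\bm p_{t+1}&=(\bm B\bm Q)^\top\bm z_t-\bm c=\bm Z^\top\bm\Lambda_t\bm\rho_t+O(\eta).
\end{align*}
The map $\sqrt\alpha\,\bm B^\top$ is an isometry, so $\sqrt\alpha\,\|\bm p_{t+1}\|=\tau_{t+1}+o(1)$. The orthogonal decomposition
\[
\bm p_{t+1}=\alpha^{-1/2}\bm F\bm\theta_{t+1}+\bm Q\bm Q^\top\bm p_{t+1}
\]
shows that $\|\bm\theta_{t+1}\|=\tau_{t+1}+o(1)$ as well. By Lemma~\ref{lem:event}(a),(c), it also gives $\bm p_{t+1}=\bm\Xi\bm\theta_{t+1}+\tilde{\bm h}+O(\eta)$, where
\[
\tilde{\bm h}=\sum_{k<t}(\bm\zeta_k^\top\bm\Lambda_t\bm\rho_t)\,\bm q_k=O(\|\bm\rho_t\|).
\]

\emph{Step 3: the remainder.} If $t=0$ or $t$ is late, then $\tilde{\bm h}=O(\eta)$ by \eqref{eq:onsager}, and \eqref{eq:form} holds with $\bm h=\bm 0$.

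Otherwise $m_0>\dots>m_{t-1}>0$ by Lemma~\ref{lem:SE}. For $k<t$, the vector $\tilde{\bm e}_k:=\bm Q\bm Q^\top\bm d_k$ lies in the span of $\bm q_0,\dots,\bm q_{t-1}$, and $\tilde{\bm e}_k=\bm e_k+O(\eta)$ by Step 1. Up to $o(1)$, these $t$ vectors are strictly nested tails of $\bm x$. Their Gram matrix is therefore within $o(1)$ of the fixed positive definite matrix $(\min\{m_i,m_k\})_{i,k<t}$. So they form a uniformly well-conditioned basis of that span.

Since $\tilde{\bm h}=o(1)$, we can write $\tilde{\bm h}=\sum_{k<t}s_k\tilde{\bm e}_k$ with $s_k=o(1)$. Take $\bm h=\sum_{k<t}s_k\bm e_k$. Then $\tilde{\bm h}=\bm h+O(\eta)$, and $\sqrt L\,\|\bm h\|_\infty=o(1)$ because $\|\bm e_k\|_\infty\le\sqrt{P_1}$. This is \eqref{eq:form}.
\end{proof}

\section{Error Probability of the VAMP Decoder}
\begin{theorem}\label{thm}
Consider the code and decoder of Section~\ref{sec:model}, with fixed $R<C$ and $M=L^a$. Assume \eqref{eq:cond}, and fix a number of iterations $T\ge T^*$. There is a constant $\kappa_0>0$ such that, for all sufficiently large $L$,
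\begin{equation}\label{eq:new}
\PP(\esec>\epsilon)\le e^{1-\kappa_0n\epsilon}\quad\text{for all }\epsilon\ge M^{-\Delta^2/80}.
\end{equation}
In particular, fix $\kappa_1\in(0,\frac1{80})$ and let $f_R(M)=\frac{M^{-\kappa_1\Delta^2}}{\Delta\sqrt{\log M}}$. For all sufficiently large $L$ and all $\epsilon\ge2Pf_R(M)/(\sigma^2C)$,
\begin{multline}\label{eq:old}
\PP(\esec>\epsilon)\\
\le3\exp\bigg\{\frac{-L}{(\log M)^{2(T^*+1)}}\Big[\frac{\epsilon\sigma^2C}2-Pf_R(M)\Big]^2\bigg\}.
\end{multline}
\end{theorem}
\begin{proof}
The time $T$ is late by Lemma~\ref{lem:SE}. Lemmas~\ref{lem:main} and~\ref{lem:denoiser}(b) give $\bm e_T=O(\eta)$ on $\mathcal G_\eta$. As in \cite{RV19}, a wrongly decoded section has $\pi_{j_\ell}\le\frac12$, so it adds at least $P_\ell/4\ge\sigma^2C/(2L)$ to $\|\bm e_T\|^2$. Hence there are constants $K_0,\eta_0>0$ such that
\[
\PP(\esec>K_0\eta^2)\le e^{-n\eta^2}
\]
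whenever $\eta\le\eta_0$ satisfies \eqref{eq:eta}. We may enlarge $K_0$ so that $K_0\eta_0^2\ge1$.

We may assume $\epsilon\le1$. Put $\kappa_0=1/K_0$ and $\eta^2=\kappa_0\epsilon$, so that $\eta\le\eta_0$. For large $L$, $\epsilon\ge M^{-\Delta^2/80}$ implies $\eta^2\ge M^{-\Delta^2/75}$. If $n\eta^2\ge1$, then \eqref{eq:eta} holds and \eqref{eq:new} follows. If $n\eta^2<1$, then \eqref{eq:new} is trivial.

For large $L$, the range of $\epsilon$ in \eqref{eq:old} is contained in that of \eqref{eq:new}. The squared bracket is at most $\epsilon\sigma^4C^2/4$, and $n=(L\log M)/R$. So \eqref{eq:new} implies \eqref{eq:old}.
\end{proof}

We add four remarks. \textbf{(1)} Inequality \eqref{eq:old} implies \cite[Theorem 1]{Xu23}, with the same $T^*$. Indeed, when the universal constants $K$ and $\kappa$ there are set to one, the prefactor $K'_{T^*+1}$ exceeds $3$ and the factor $\kappa'_{T^*+1}$ in the exponent is below $1$. The universal constant $\kappa_1$ is unspecified in \cite{Xu23}. \textbf{(2)} The restriction that the bracket be non-negative is implicit in \cite{Xu23}. It is explicit in \cite[Theorem 1]{RV19}, whose argument \cite{Xu23} invokes. \textbf{(3)} Under the spectrum criterion $\Psi(z)=1/(1-z)$ of \cite{Hou22}, condition \eqref{eq:cond} holds with $c=1$ for every $R<C$, so the scheme achieves capacity. Row-orthogonal designs, where $S=1$, are an example. \textbf{(4)} At a fixed rate, the loss of powers of $\log M$ in the exponent of \cite{Xu23} is not a property of the decoder. The proof avoids it because a remainder of norm $O(\eta)$ can spoil only $O(\eta^2L)$ sections at a late time, however steep $g_1$ is.

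\section{Future Work}
The argument gives no explicit value for $\kappa_0$ or for the block length from which Theorem~\ref{thm} applies. In particular, it does not cover rates that approach capacity as $M$ grows. That would require quantitative versions of the $o(1)$ terms in Lemma~\ref{lem:denoiser}. It would also be interesting to know whether the same argument simplifies the analysis of spatially coupled SPARCs \cite{RHV21}.

\appendices
\section{Proof of Lemma~\ref{lem:event}}\label{app:event}
The lemma consists of a bounded number of estimates, and $n\eta^2\ge1$. It therefore suffices to show that, for any constant $J$, each estimate fails with probability at most $4e^{-Jn\eta^2}$ once its implied constant is large enough. We condition on $\bm x_0$ and use Lemma~\ref{lem:tools}.

\emph{Part (a).} When $\bm\xi_t$ is drawn, $H$ is already determined and has dimension $k<2T$. Let $X$ and $Y$ be the norms of the projections of $\sqrt n\,\bm\xi_t$ on $H$ and $H^\perp$. Then
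\[
\sqrt n\,\|\alpha^{-1/2}\bm f_t-\bm\xi_t\|\le X+|Y-\sqrt N|.
\]
Here $X$ and $Y$ are norms of standard Gaussian vectors of dimensions $k$ and $N-k$, so $\E X=O(1)$ and $\E Y=\sqrt N+O(1)$. By Gaussian concentration, the right side is $O(\eta\sqrt n)$ with the required probability. In the same way $\alpha^{-1/2}\bm V^\top\bm q_t=\tilde{\bm\zeta}_t+O(\eta)$, and we apply $\bm\Pi$.

\emph{Part (b).} The vector $\bm U^\top\bm w$ is $\mathcal N(\bm 0,\sigma^2\bm I)$ and independent of $(\bm S,\bm Z)$. So each entry of the matrix is an average of $n$ iid terms, each a bounded variable times a product of two Gaussian variables. Apply Bernstein's inequality.

\emph{Part (c).} The vector $\bm\rho_t=\sum_{i<t}(\bm f_i^\top\bm d_t)\,\alpha^{-1/2}\bm\Pi\bm b_i$ is determined before $\tilde{\bm\zeta}_t$ is drawn. For $k\ge t$, the variable $\bm\zeta_k^\top\bm\Lambda_t\bm\rho_t$ is therefore conditionally $\mathcal N(0,\|\bm\Lambda_t\bm\rho_t\|^2/n)$.

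\emph{Part (d).} We first show that $D_\ell\to0$ in probability as $M\to\infty$, by the classical calculation for the random energy model \cite{Der81}. For fixed $s>0$, the chi-square tail gives $\PP(\|\bm\nu_j\|>s)=M^{-s^2/2+o(1)}$. With a union bound, this handles the first line of \eqref{eq:defect}.

Fix $\bm u$ with $0<\|\bm u\|<\sqrt2$. We have $\E M^{\Phi_\ell(\bm u)}=M^{1+\|\bm u\|^2/2}$, so Markov's inequality bounds $\Phi_\ell(\bm u)$ from above. The number of $j\in\sec(\ell)$ with $\bm u^\top\bm\nu_j\ge\|\bm u\|^2$ is binomial with mean $M^{1-\|\bm u\|^2/2+o(1)}\to\infty$. By Chebyshev's inequality, it exceeds half its mean with probability tending to one. Each such $j$ adds at least $M^{\|\bm u\|^2}$ to the sum. Hence $\Phi_\ell(\bm u)\to1+\frac12\|\bm u\|^2$ in probability. Since $\Phi_\ell$ is Lipschitz with constant $\max_j\|\bm\nu_j\|$, a finite net makes this uniform on $\|\bm u\|\le\sqrt2$.

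By \eqref{eq:defect}, $D_\ell$ is a $1$-Lipschitz function of the vectors $\bm\nu_j$, whose entries have variance $1/\log M$. Its median tends to zero. Gaussian concentration gives $\E D_\ell^2\to0$ and, for large $M$,
\[
\PP(D_\ell>\Delta/6)\le M^{-\Delta^2/73}.
\]
The quantity $(\frac1L\sum_\ell D_\ell^2)^{1/2}$ has mean $o(1)$, and it is an $(Rn)^{-1/2}$-Lipschitz function of standard Gaussian variables. So it is at most $o(1)+O(\eta)$ with the required probability.

Finally, let $J'\ge e$. By Chernoff's bound and \eqref{eq:eta}, the probability that at least $J'\eta^2L$ sections have $D_\ell>\Delta/6$ is at most
\[
\Big(\frac{M^{-\Delta^2/73}}{\eta^2}\Big)^{J'\eta^2L}
\le e^{-(\frac1{73}-\frac1{75})\Delta^2RJ'n\eta^2}.
\]
Taking $J'$ large completes the proof. \hfill$\square$

\section{Standard Tail Bounds}
\begin{lemma}[see \cite{BLM13,Ver18}]\label{lem:tools}
Let $s>0$.

\textbf{(a)} (Gaussian concentration.) Let $X$ be a $b$-Lipschitz function of a standard Gaussian vector, and let $m$ be its mean or its median. Then $\PP(X>m+s)$ and $\PP(X<m-s)$ are each at most $e^{-s^2/(2b^2)}$.

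\textbf{(b)} (Bernstein.) If $X_1,\dots,X_n$ are iid and $\E e^{|X_1|/b}\le2$, then
\[
\PP\Big(\Big|\frac1n\sum_iX_i-\E X_1\Big|>bs\Big)\le2e^{-c_0n\min\{s,s^2\}},
\]
where $c_0>0$ is an absolute constant.

\textbf{(c)} (Chernoff.) If $X$ is binomial and $s>\E X$, then $\PP(X\ge s)\le(e\,\E X/s)^s$.
\end{lemma}

\end{document}
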